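# The Maximum Entropy Rank of Topic Mixtures: A Weyl Law for Learning from Multi-Instance Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-constrained maximum entropy (CME) describes a collection of bags by the exponential family of lowest rank that fits them to within sampling error. Bags are often modeled instead as mixtures of $T$ topics, and then in general no finite rank is exact. We ask how the rank selected by CME grows with the bag size $n$, and show that it is given by the volume of an explicit region of phase space. For the least favorable topics and Dirichlet$(\alpha)$ weights, it is asymptotic to

$$\frac{T}{(T-1)!\,\prod_{j=1}^{T-1}(1+j\alpha)}\left(\frac{\log n}{2\pi}\right)^{2T-2}.$$

For Gaussian topics the exponent drops to $3(T-1)/2$, and the constant is proportional to the volume of the simplex of topic means. With $n=1/\epsilon$, the same formulas give the least dimension of any exponential family that approximates the mixtures to Kullback–Leibler error $\epsilon$.

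## I. Introduction

A document is a bag of words and an image is a bag of patches. Once each bag is identified with a distribution, there are two common ways to express what the bags share. In a topic model, the densities are convex combinations of a few topics [2]–[4]. In the maximum entropy (ME) framework of Behmardi, Briggs, Fern and Raich [1], the log-densities are linear combinations of a few basis functions. Their CME program selects the number of basis functions by minimizing rank over a Kullback–Leibler (KL) confidence set.

Rank recovery is tested in [1] on data that have a true rank. Suppose, however, that images consist of sky, grass and animal patches in varying proportions. The log-densities then typically span an infinite-dimensional space, and the selected rank must grow as the confidence set shrinks. In this paper we determine that growth, including its leading constant.

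Several lines of work are related. That mixtures can have log-probability matrices of high rank is the idea behind the remedy for the softmax bottleneck in [5]. The dimension of an approximating exponential family has been studied for all distributions on a finite set [6], for smooth log-densities [7], and for uniform distributions on small supports [8]. Analytic kernels on bounded domains are known to have small approximate rank [9]. The closest result is Webb's upper bound for the kernel $\log(x+y)$ [10, Sec. 6.2], which uses Zolotarev numbers, as does [11]. After rescaling, this is our kernel for two topics.

For general $T$, standard piecewise polynomial approximation gives the upper bound $O(\log^{2T-2}(1/\epsilon))$. We know of no earlier matching lower bound or sharp constant. The obstacle is that KL divergence weights the entries of the log-density matrix by their probabilities. These weights are not of product form and span many orders of magnitude, so the Eckart–Young theorem does not apply. The principle that exponentially small eigenvalues can be counted by a phase-space volume is classical; see Widom [12]. We establish a law of this type for KL approximation by a direct argument.

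The contributions are as follows: 1) a phase-space law for the ME rank of topic mixtures, 2) its exact value for the least favorable topics, for every $T$ and every symmetric Dirichlet prior, 3) its exact value for Gaussian topics, 4) a proof that the rank computed by CME from sampled bags obeys the same law, and 5) an explicit basis that attains it.

## II. Problem statement

Fix $T=r+1\ge2$. The topics are probability densities $q_0,\dots,q_r$ on a $\sigma$-finite measure space $\mathcal X$. We discard points where they all vanish. Write $\bar q$ for their average and $\bar P$ for its distribution. A bag with positive weights $\theta_0,\dots,\theta_r$ summing to one has density $q_\theta=\sum_t\theta_tq_t$.

A measurable basis $\psi:\mathcal X\to\mathbb R^k$ defines the ME densities

$$p_\beta(x)=\exp\big(\beta^T\psi(x)-Z(\beta)\big),$$

for those $\beta$ whose log-normalizer $Z(\beta)$ is finite. For $\alpha>0$, let $\mathbb E_\alpha$ denote the mean over $\theta\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. Let $\mathbb E_0$ denote the supremum over $\theta$. The *maximum entropy rank* is

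$$k_\alpha(q,\epsilon)=\min\Big\{k:\ \mathbb E_\alpha\inf_\beta D(q_\theta\|p_\beta)\le\epsilon\ \text{ for some }\psi:\mathcal X\to\mathbb R^k\Big\}.$$

For fixed $\beta$, the divergence is either identically infinite or finite and convex in $\theta$. Hence the infimum is measurable, and near-minimizers can be chosen measurably.

The goals are to 1) find $k_\alpha(q,\epsilon)$ as $\epsilon\to0$ and 2) relate it to the output of CME. The basis is unrestricted, so our lower bounds also cover the random trigonometric features of [1].

## III. Maximum entropy rank (MER) of topic mixtures

### A. Log-ratio coordinates

For $z\in\mathbb R^r$, set $z_0=0$ and define, with $t$ ranging over $0,\dots,r$,

$$F(z)=\log\sum_te^{z_t},\qquad \|z\|=\max_tz_t-\min_tz_t,\qquad S(z)=\sum_t\big(z_t-\min_jz_j\big).$$

For a frequency $\omega\in\mathbb R^r$, set $\omega_0=-\sum_{t\ge1}\omega_t$. The norm dual to $\|\cdot\|$ is $\|\omega\|_\circ=\frac12\sum_{t=0}^r|\omega_t|$.

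We describe an instance by $y_t=\log(q_t(x)/q_0(x))$ and a bag by $s_t=\log(\theta_0/\theta_t)$. Wherever the topics are positive,

$$\log q_\theta(x)=\log\theta_0+\log q_0(x)+F(y-s).\tag{1}$$

Since $\theta_t/\max_j\theta_j=e^{-(s_t-\min_js_j)}$, we have $q_\theta\ge e^{-\|s\|}\bar q$. For $\alpha>0$, the density of $s$ is proportional to $\prod_t\theta_t^\alpha$, so it is within constant factors of $e^{-\alpha S(s)}$.

### B. Phase-space law

Let $\ell\to\infty$; it will play the role of $\log(1/\epsilon)$. We treat two regimes together. Each is specified by a length scale $R$ and two functions $u,v$.

- **Regime I (arbitrary topics).** Take $R=\ell$, $u=\|\cdot\|+\alpha S$ and $v=0$.
- **Regime II (light tails).** Take $R=\ell^{1/\nu}$ and $u=0$. The function $v$ is continuous, positive away from the origin, and positively homogeneous of degree $\nu>1$.

In both regimes $H=u+v$ satisfies $H(Ry)=\ell H(y)$. Define

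$$W(\ell)=(2\pi)^{-r}\operatorname{vol}\big\{(y,\omega):\ H(y)+2\pi\|\omega\|_\circ\le\ell\big\}.\tag{2}$$

This is a constant multiple of $(R\ell)^r$.

The topics may depend on $\ell$. Put $\zeta=\ell^{-2r-2}$. We use two assumptions.

**Assumption 1.** In regime II, the topics are positive and $\bar P\{v(y)\ge c\ell\}\le e^{-c\ell+o(\ell)}$ for each fixed $c>0$. In regime I, nothing is assumed.

**Assumption 2.** Uniformly over cubes $J$ of side $\zeta$ whose center $y'$ satisfies $H(y')\le\ell$, we have $\bar P\{y\in J\}\ge e^{-v(y')-o(\ell)}$.

**Theorem 1.** *Let $\epsilon=e^{-\ell+o(\ell)}$.*

*(a) Under Assumption 1, $k_\alpha(q,\epsilon)\le(1+o(1))W(\ell)$. In regime I this is uniform over all topics.*

*(b) Under Assumption 2, $k_\alpha(q,\epsilon)\ge(1-o(1))W(\ell)$. This remains true if KL divergence is replaced by squared Hellinger distance.*

The proof is in Appendices A–C. To interpret (2), note that $F(y-s)$ is expensive to approximate only where $s$ is close to $y$, that is, where every topic could have produced the instance. Such pairs have probability about $e^{-H(y)}$. The frequency $\omega$ enters $F$ with squared amplitude about $e^{-2\pi\|\omega\|_\circ}$. Formula (2) counts the modes for which the product exceeds $\epsilon$.

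### C. Least favorable and Gaussian topics

**Theorem 2.** *Fix $\alpha\ge0$ and let $\epsilon\to0$.*

*(a) With the supremum taken over all sample spaces and all $T$ topics,*

$$\sup_qk_\alpha(q,\epsilon)\sim\frac{T}{r!\prod_{j=1}^r(1+j\alpha)}\left(\frac{\log(1/\epsilon)}{2\pi}\right)^{2r}.\tag{3}$$

*One fixed family on $\mathcal X=\mathbb R^r$ attains this rate and constant for every $\alpha$:*

$$q_t(y)=T\,\bar q(y)\,e^{y_t-F(y)},\qquad \bar q(y)\propto(1+\|y\|)^{-r-1}.\tag{4}$$

*(b) If $q_t=\mathcal N(\mu_t,I_d)$ and the means span a simplex of $r$-dimensional volume $V>0$, then*

$$k_\alpha(q,\epsilon)\sim\frac{(2r)!\,V}{r!\,\Gamma(1+3r/2)}\left(\frac{\log(1/\epsilon)}{2\pi}\right)^{3r/2}.\tag{5}$$

The proof is in Appendix D. For two topics and $\alpha=0$, (3) says that the best error that $k$ basis functions can guarantee is

$$\exp\big(-(\pi+o(1))\sqrt{2k}\big).$$

For uniformly distributed weights, the prefactor in (3) is $1/(r!)^2$. For Gaussian topics the prior has no effect at leading order.

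## IV. Rank selected by confidence-constrained maximum entropy (CME)

Let $\mathcal X=\{0,\dots,m\}$ be a vocabulary, and let $\phi$ consist of the indicators of the words $1,\dots,m$. Draw $N$ independent Dirichlet$(\alpha)$ weight vectors, and then $n$ independent words for each bag. The unrestricted ME fit of bag $i$ is its empirical distribution $\hat p_i$, understood as a limit if some word is absent. With $p_\lambda\propto e^{\lambda^T\phi}$, the program of [1] is

$$\hat k=\min\Big\{\operatorname{rank}[\lambda_1,\dots,\lambda_N]:\ \sum_{i=1}^NnD(\hat p_i\|p_{\lambda_i})\le\frac{aNm}{2}\Big\}.\tag{6}$$

**Theorem 3.** *Fix $\alpha>0$ and $a>2$. Let $n\to\infty$ with $N\ge n$ and $m=n^{o(1)}$, and put $\ell=\log n$. Under Assumption 1, $\hat k\le(1+o_P(1))W(\ell)$. Under Assumption 2, $\hat k\ge(1-o_P(1))W(\ell)$.*

*Both assumptions hold for the topics (4), and for the Gaussian topics of Theorem 2, when the words are the following histogram cells: cubes of side of order $\ell^{-2r-3}$ tiling $\{|x|_\infty\le2\ell\}$, and one cell for the remainder. In these cases $\hat k$ is asymptotic in probability to (3) and (5), respectively, with $\epsilon=1/n$.*

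The proof is in Appendix E. Thus (3) bounds the selected rank for all topics, and its constant cannot be improved. The nuclear norm relaxation in [1] has the same feasible set, so the lower bound applies to its solution as well.

## V. Basis construction algorithm

Algorithm 1 builds the basis behind Theorem 1(a). Its main component consists of local sinusoids in the log-likelihood ratios, with a bandwidth that decreases as $H$ increases. We write $y_B$ for the center of a cube $B$.

**Algorithm 1.** *Input:* the topics, $\ell$, and small constants $0<\eta<\delta<1/4$ with $1/\eta$ an integer.

1. Set $\tilde q_t=\max(q_t,e^{-\ell}\max_jq_j)$ and $\tilde y_t=\log(\tilde q_t/\tilde q_0)$.
2. Let $Q=[-cR,cR]^r$. In regime I take $c=1$. In regime II take a fixed integer $c$ for which $Q\supset\{v\le\ell\}$. Tile $Q$ by cubes $B$ of side $\eta R$.
3. For each $B$, put
$$\tau_B=\min(H(y_B),\ell),\qquad \Omega_B=\frac{\ell-\tau_B+2\delta\ell}{2\pi(1-\delta)}.$$
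Include the sinusoids of Lemma 1 with bandwidth $\Omega_B$, restricted to $B$.
4. Cut each $B$ into $O(R^r)$ cubes of side at most $1/10$. On each, include the functions of Lemma 2 with $G=\eta R$.
5. Include the indicators of unit cubes covering $[-\ell,\ell]^r$, restricted to the complement of $Q$.

*Output:* these functions evaluated at $\tilde y(x)$, together with $\log\tilde q_0(x)$.

## VI. Conclusion

When bags are topic mixtures, the rank selected by CME depends on the bag size and on the tails of the likelihood ratios between topics, as well as on the number of topics. We identified this dependence with the volume (2) and evaluated it in closed form in two cases. All statements are for fixed $T$, and we have not quantified the $o(1)$ terms. Two questions for further work are the second term of the expansion and whether the nuclear norm relaxation attains the same leading constant.

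## Appendix A. Proof of approximation properties of $F$

Throughout, $C$ denotes constants depending only on $r,\alpha,v$. The symbols $O$ and $o$ refer to $\ell\to\infty$ and may also depend on the fixed numbers $\delta,\eta$. A quantity is *negligible* if it is $O(e^{-c\ell})$ for every $c$. Cubes are axis-parallel, $\kappa B$ is the concentric dilate of $B$, and $\operatorname{dist}$ uses the maximum norm. We write $\hat f(\xi)=\int f(y)e^{-\mathrm i\xi^Ty}dy$.

If $\|\operatorname{Im}z\|\le\gamma\pi$ with $\gamma<1$, the numbers $e^{z_0},\dots,e^{z_r}$ lie in a sector of angle $\gamma\pi$. Hence $|\sum_te^{z_t}|\ge\cos(\gamma\pi/2)\sum_t|e^{z_t}|$. It follows that $F$ extends holomorphically to this tube, with

$$\sum_{t=1}^r|\partial_tF|\le1/\cos(\gamma\pi/2).\tag{7}$$

Let $\varphi$ be the $\mathcal N(0,\sigma^2I_r)$ density with $\sigma^2=R/\ell$. The *window* of a cube $B$ is the entire function $w=1_B*\varphi$. For real $y,b$,

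$$|w(y)-1_B(y)|\le Ce^{-\operatorname{dist}(y,\partial B)^2/2\sigma^2},\qquad |w(y+\mathrm ib)|\le e^{|b|^2/2\sigma^2}w(y).\tag{8}$$

The first bound is negligible at distances of order $R$. The factor in the second is $e^{o(\ell)}$ for bounded $b$.

**Lemma 1.** *Let $B$ have side $\eta R$, let $L=(1+2\eta)\eta R$, and let $0\le\Omega=O(\ell)$. Uniformly in $s$, the function $F(\cdot-s)$ is approximated on $B$ to within $e^{-(1-\delta)\pi\Omega+o(\ell)}$ by a real trigonometric polynomial with frequencies $\omega\in(2\pi/L)\mathbb Z^r$, $\|\omega\|_\circ\le\Omega$.*

*Proof.* Put $f(y)=F(y-s)-F(y_B-s)$, and let $w$ be the window of $(1+\eta)B$. By (7), $f(z)=O(1+|z-y_B|)$ on the tube with $\gamma=1-\delta$, uniformly in $s$. Shift the contour by $-\mathrm ib$, where $\|b\|\le\gamma\pi$ and $\omega^Tb=\gamma\pi\|\omega\|_\circ$. With (8) this gives

$$|\widehat{wf}(\omega)|\le e^{-\gamma\pi\|\omega\|_\circ+o(\ell)}.$$

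The periodization $\sum_{j\in\mathbb Z^r}(wf)(y+Lj)$ differs negligibly from $f$ on $B$, again by (8). Its Fourier coefficients are $L^{-r}\widehat{wf}(\omega)$. Discarding those with $\|\omega\|_\circ>\Omega$ costs at most $(1+\Omega)^re^{-\gamma\pi\Omega+o(\ell)}$. Adding back the constant $F(y_B-s)$ completes the proof. ∎

**Lemma 2.** *Let $I$ have side at most $1/10$, and let $G>0$. There is a space of dimension at most $C\ell^{r-1}(1+\ell/G)$ that approximates $F(\cdot-s)$ on $I$ to within $2e^{-\ell}$ whenever $\|y_I-s\|\ge G$.*

*Proof.* Put $z=y_I-s$ and $a_t=e^{z_t-F(z)}$. These numbers sum to one, and some $a_t\le e^{-G}$. Choose $j\ne t$. With $d=y-y_I$ and $X_i=e^{d_i-d_j}-1$, we have $|X_i|<1/8$ and

$$F(y-s)=F(z)+d_j+\log\Big(1+\sum_{i\ne j}a_iX_i\Big).$$

Expand the logarithm as $\sum_\kappa c_\kappa X^\kappa$, and keep the monomials with $|\kappa|+G\kappa_t\le\ell$. The remainder is at most

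$$e^{-\ell}\sum_\kappa|c_\kappa|(e/8)^{|\kappa|}e^{G\kappa_t}\le-e^{-\ell}\log\Big(1-\frac e8(1+a_te^G)\Big)<2e^{-\ell}.$$

At most $(\ell+1)^{r-1}(1+\ell/G)$ monomials are kept, and they depend on $s$ only through $(t,j)$. Take their span over all such pairs, together with the affine functions. ∎

The next lemma is a converse to Lemma 1. It builds a localized sinusoid from translates of $F$.

**Lemma 3.** *Let $B$ have side $\eta R$, let $w$ be the window of $(1-\eta)B$, and let $\|\omega\|_\circ\le\ell$. Put $K=4\ell/(\eta R)$. Then*

$$w(y)e^{\mathrm i\omega^Ty}=\int F(y-s)c(s)\,ds$$

*for a function $c$ with*

$$|c(s)|\le\exp\big(\pi\|\omega\|_\circ-K\operatorname{dist}(s,B)+o(\ell)\big).$$

*Proof.* Let $P(\partial)=(-1)^{r-1}\partial_1\cdots\partial_r(\partial_1+\dots+\partial_r)$. Differentiation gives

$$P(\partial)F(z)=\rho(z):=r!\,e^{z_1+\dots+z_r-(r+1)F(z)}.$$

This is the multivariate logistic density [13], up to reflection. It is the density of $(\log(E_t/E_0))_{t=1}^r$ for independent standard exponentials $E_t$. Hence $\hat\rho(\xi)=\prod_{t=0}^r\Gamma(1-\mathrm i\xi_t)$, where $\xi_0=-\sum_{t\ge1}\xi_t$. Stirling's formula on $0\le\operatorname{Re}z\le1$ and the recurrence for $\Gamma$ give

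$$|1/\Gamma(1+z)|\le C(1+|z|)^{|\operatorname{Re}z|+1}e^{\pi|\operatorname{Im}z|/2}\qquad(z\in\mathbb C).\tag{9}$$

Put $g_0(y)=\varphi(y)e^{\mathrm i\omega^Ty}$. The function $\hat g_0/\hat\rho$ is entire and has Gaussian decay in horizontal strips. It is therefore the transform of a Schwartz function $c_1$. Then $c_0=P(\partial)c_1$ satisfies $F*c_0=\rho*c_1=g_0$.

In the inversion formula for $c_0(s)$, shift by $\pm\mathrm iK$ the coordinate in which $|s_t|$ is largest. By (9),

$$|c_0(s)|\le e^{-K|s|_\infty+\sigma^2K^2/2}\int\big(C(K+|\xi|)\big)^{CK}e^{\pi\|\xi\|_\circ-\sigma^2|\xi-\omega|^2/2}\,d\xi.$$

Write $\xi=\omega+\xi'$. Then $K+|\xi|\le O(\ell)e^{|\xi'|/\ell}$ and $\|\xi\|_\circ\le\|\omega\|_\circ+C|\xi'|$. Therefore

$$|c_0(s)|\le\exp\big(\pi\|\omega\|_\circ-K|s|_\infty+O(K\log\ell+\sigma^2K^2+\sigma^{-2})\big).$$

The last term is $O(\ell\log\ell/R)=o(\ell)$. Take $c(s)=\int_{(1-\eta)B}e^{\mathrm i\omega^Tb}c_0(s-b)\,db$. ∎

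## Appendix B. Proof of the upper bound in Theorem 1

Run Algorithm 1, with $\eta$ sufficiently small in terms of $\delta$.

### A. Number of basis functions

Step 3 contributes

$$(1+o(1))\sum_B\Big(\frac{(1+2\eta)\eta R}{2\pi}\Big)^r\operatorname{vol}\{\|\omega\|_\circ\le\Omega_B\}$$

functions. After scaling $y$ by $R$ and $\omega$ by $\ell$, this is a Riemann sum of mesh $\eta$. It is at most $(1+C\delta+o(1))W(\ell)$. Steps 4 and 5 contribute $O(R^{r-1}\ell^r)=o(W(\ell))$ functions.

### B. Approximation error

We have $\|\tilde y\|\le\ell$, and $\tilde y=y$ whenever $\|\tilde y\|<\ell$. The function $\tilde q_\theta=\sum_t\theta_t\tilde q_t$ satisfies $\tilde q_\theta\ge q_\theta$ and $\int(\tilde q_\theta-q_\theta)\le Te^{-\ell}$.

Call $s$ *near* $B$ if $\|y-s\|\le\eta R$ for some $y\in B$. Approximate $F(\cdot-s)$ on $B$ by Lemma 1 if $s$ is near $B$, and by Lemma 2 otherwise. Outside $Q$, use its values at the centers of the unit cubes. Let $h(x)$ be the resulting error at $\tilde y(x)$. For large $\ell$, $|h|\le1$ everywhere.

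By (1) applied to $\tilde q$, the density $p$ proportional to $\tilde q_\theta e^h$ belongs to our ME family. Using $\log x\le x-1$,

$$D(q_\theta\|p)\le\int\tilde q_\theta e^h-1-\int q_\theta h\le\int q_\theta h^2+Te^{1-\ell}.\tag{10}$$

The cubes that $s$ is not near contribute at most $4e^{-2\ell}$ to the last integral. In regime I, $\tilde y$ always lies in $Q$. In regime II, $\tilde y\notin Q$ implies $v(y)>\ell$ for large $\ell$. That event contributes at most $e^{-\ell+o(\ell)}$, by Assumption 1 and $q_\theta\le T\bar q$.

For the remaining cubes, we claim

$$\mathbb E_\alpha\Big[1\{s\text{ near }B\}\int_{\tilde y\in B}q_\theta\Big]\le e^{-\tau_B+\delta\ell+o(\ell)}.\tag{11}$$

In regime II this follows from Assumption 1, since $v$ varies by at most $\delta\ell$ on $B$. In regime I,

$$q_\theta\le T\max_t\theta_t\tilde q_t=Te^{\|\tilde y-s\|}\min_t\theta_t\tilde q_t\le T^2e^{\|\tilde y-s\|-\|\tilde y\|}\,\bar q.$$

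So for $s$ near $B$, the integral in (11) is at most $T^2e^{-\|y_B\|+C\eta\ell}$. For $\alpha>0$, the probability that $s$ is near $B$ is at most $e^{-\alpha S(y_B)+C\eta\ell+o(\ell)}$. This proves (11).

When $s$ is near $B$, Lemma 1 gives $h^2\le e^{\tau_B-\ell-2\delta\ell+o(\ell)}$ on $\{\tilde y\in B\}$. The number of cubes $B$ does not depend on $\ell$. Hence (10) and (11) give $\mathbb E_\alpha D(q_\theta\|p)\le e^{-\ell+o(\ell)}$.

Finally, replace $\ell$ by $(1+\delta)\ell$, which preserves Assumption 1. The error falls below $\epsilon$, and the dimension is still at most $(1+C\delta+o(1))W(\ell)$. Let $\delta\to0$. In regime I, no estimate depended on the topics. ∎

## Appendix C. Proof of the lower bound in Theorem 1

The proof has two steps:

- bound the rank of any matrix that is entrywise close to samples of $F(y-s)$;
- extract such a matrix from an accurate ME family.

Fix $\delta<1/4$. Let $\mathcal J$ consist of the cubes of a grid of side $\zeta$ whose centers satisfy $H\le(1-\delta)\ell$. Their number is polynomial in $\ell$. All $o(\ell)$ terms below are uniform over these cubes.

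### A. A rank bound

**Lemma 4.** *Choose any points $s^J,y^J\in J$ for $J\in\mathcal J$. If a matrix $A$ satisfies*

$$|A_{JJ'}-F(y^{J'}-s^J)|\le\exp\Big(\tfrac12\big(u(s^J)+v(y^{J'})-\ell\big)+o(\ell)\Big),\tag{12}$$

*then $\operatorname{rank}A\ge(1-C\delta)W(\ell)$ for large $\ell$.*

*Proof.* Tile $\mathbb R^r$ by the grid cubes of side $\eta R$, and keep those with $H(y_B)\le(1-4\delta)\ell$. Take $\eta<\delta$ so small that $H$ varies by at most $\delta\ell$ on $3B$ for each kept cube. Put $L=(1-2\eta)\eta R$. Index by $j$ the pairs $(B_j,\omega^j)$ in which $B_j$ is a kept cube and

$$\omega^j\in(2\pi/L)\mathbb Z^r,\qquad H(y_{B_j})+2\pi\|\omega^j\|_\circ\le(1-4\delta)\ell.\tag{13}$$

Their number $M$ is $O(\ell^{2r})$. By a Riemann sum, $M\ge(1-C\delta)W(\ell)$ for small $\eta$ and large $\ell$. We show that $\operatorname{rank}A\ge M$.

*Test functionals.* Let $g_j(y)=w_j(y)e^{\mathrm i(\omega^j)^Ty}$, where $w_j$ is the window of $(1-\eta)B_j$. Write $[y]=y^J$ for $y\in J$, and define

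$$\mathcal L_jf=L^{-r}\int_{(1-2\eta)B_j}f([y])\,e^{-\mathrm i(\omega^j)^Ty}\,dy.$$

This uses only the values of $f$ at sample points in $B_j$, so it also acts on rows of $A$. If $B_j=B_{j'}$, orthogonality and (8) give

$$\mathcal L_jg_{j'}=1\{j=j'\}+O(\ell\zeta).$$

If $B_j\ne B_{j'}$, then $\mathcal L_jg_{j'}$ is negligible by (8).

*An annihilator.* Suppose $\operatorname{rank}A<M$. Then some $\mathcal L=\sum_jz_j\mathcal L_j$ with $z\ne0$ vanishes on every row of $A$. Choose the index maximizing $|z_j|e^{v(y_{B_j})/2}$ and scale its coefficient to one. Denote its cube, frequency and function by $B,\omega,g$. Then

$$|z_j|\le e^{(v(y_B)-v(y_{B_j}))/2}\le e^{\ell/2}.\tag{14}$$

In particular, $|z_j|\le1$ when $B_j=B$. Since $M\ell\zeta\to0$,

$$\mathcal Lg=1+o(1).\tag{15}$$

Put $\Phi(s)=\mathcal L\big(F(\cdot-s)\big)$. Subtract row $J$ of $A$ inside $\mathcal L$, and apply (12) and (14). As one of $u,v$ is zero, we obtain

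$$|\Phi(s)|\le\exp\Big(\tfrac12\big(H(y_B)+\delta\ell-\ell\big)+o(\ell)\Big)\tag{16}$$

at every sample point $s=s^J\in3B$.

*From sample points to all of $2B$.* Fix a point of $2B$. By (7) and (14), $\Phi$ is holomorphic and bounded by $e^\ell$ on the polydisc of radius one about it. On the real cube of side one with the same center, the Taylor polynomial of degree $\lceil5\ell\rceil$ therefore has error at most $e^{-2\ell}$.

A. A. Markov's inequality states that a polynomial of degree $D$ on an interval of length one satisfies $\sup|p'|\le2D^2\sup|p|$. Every point of our cube is within $2\zeta$ of a sample point in that cube, and $\ell^2\zeta\to0$. So the supremum of the Taylor polynomial on the cube is at most twice its maximum over those sample points. Thus (16) holds throughout $2B$.

*The contradiction.* Lemma 3 gives $\mathcal Lg=\int\Phi(s)c(s)\,ds$. By (13) and (16), the integral over $2B$ is at most $e^{-3\delta\ell/2+o(\ell)}$ in modulus. Outside $2B$ we have

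$$|\Phi(s)|\le e^{\ell/2+o(\ell)}\big(1+\operatorname{dist}(s,B)\big),\qquad \pi\|\omega\|_\circ\le\ell/2,\qquad K\operatorname{dist}(s,B)\ge2\ell,$$

with $K\ge1$. That part of the integral is at most $e^{-\ell+o(\ell)}$. Hence $\mathcal Lg\to0$, contradicting (15). ∎

### B. From densities to a matrix

Write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and recall that $d_H^2(p,q)\le D(p\|q)$.

**Lemma 5.** *Let Assumption 2 hold, and let $\psi$ have $k$ components. Suppose that for every $J\in\mathcal J$ there are weights $\theta^J$ with coordinate $s^J\in J$, and a parameter $\beta^J$, such that*

$$d_H^2(q_{\theta^J},p_{\beta^J})\le e^{\alpha S(s^J)-\ell+o(\ell)}.\tag{17}$$

*Then $k+2\ge(1-C\delta)W(\ell)$ for large $\ell$.*

*Proof.* Put $h_J=\log(p_{\beta^J}/q_{\theta^J})$. In both regimes, $\|s^J\|+\alpha S(s^J)=u(s^J)+o(\ell)$. Since $q_\theta\ge e^{-\|s\|}\bar q$ and $|\mathcal J|=e^{o(\ell)}$,

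$$\int\bar q\,\sum_Je^{-u(s^J)}\big(e^{h_J/2}-1\big)^2\le e^{-\ell+o(\ell)}.$$

Restrict the integral to $\{y(x)\in J'\}$. By Assumption 2, this set contains a point $x^{J'}$, with coordinate $y^{J'}$, at which

$$\big(e^{h_J/2}-1\big)^2\le e^{u(s^J)+v(y^{J'})-\ell+o(\ell)}\quad\text{for every }J.$$

The right side is at most $e^{-\delta\ell+o(\ell)}$, so a bound of the same form holds for $h_J(x^{J'})^2$. Define

$$A_{JJ'}=(\beta^J)^T\psi(x^{J'})-\big(Z(\beta^J)+\log\theta^J_0\big)-\log q_0(x^{J'}).$$

This matrix has rank at most $k+2$. By (1), $A_{JJ'}-F(y^{J'}-s^J)=h_J(x^{J'})$, so Lemma 4 applies. ∎

Now suppose $\mathbb E_\alpha\inf_\beta d_H^2(q_\theta,p_\beta)\le\epsilon$. If $\alpha=0$, then (17) is immediate. If $\alpha>0$, the event $\{s\in J\}$ has probability $e^{-\alpha S+o(\ell)}$, with $S$ evaluated anywhere in $J$. So some weights in this event satisfy (17). Apply Lemma 5 and let $\delta\to0$. ∎

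## Appendix D. Proof of Theorem 2

We have $\|\omega\|_\circ=\max(\sum_{t\ge1}\omega_t^+,\sum_{t\ge1}\omega_t^-)$. In an orthant with $j$ positive coordinates, its unit ball has volume $1/(j!(r-j)!)$. Summing over orthants gives $\binom{2r}{r}/r!$. Therefore

$$W(\ell)=\frac{\binom{2r}{r}}{r!\,(2\pi)^{2r}}\int\big(\ell-H(y)\big)_+^r\,dy.\tag{18}$$

**(a)** Divide $\mathbb R^r$ into $T!$ chambers according to the order of $0,y_1,\dots,y_r$. In a chamber, let $d_j\ge0$ be the gap between the $j$th and $(j+1)$th largest values. These coordinates have unit Jacobian, and $H=\sum_j(1+j\alpha)d_j$. Hence

$$\operatorname{vol}\{H\le1\}=\frac{T}{\prod_{j=1}^r(1+j\alpha)}.$$

By homogeneity, the integral in (18) equals this volume times

$$\ell^{2r}\int_0^1(1-b)^r\,rb^{r-1}\,db=\ell^{2r}\Big/\binom{2r}{r}.$$

Thus $W(\log(1/\epsilon))$ is the right side of (3), and Theorem 1(a) gives the upper bound.

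For the lower bound, consider (4). Permuting $y_0,\dots,y_r$ and subtracting the new zeroth coordinate preserves volume and $\|y\|$. It also permutes the functions $e^{y_t-F(y)}$, which sum to one. So each $q_t$ integrates to one. The log-ratio coordinate is $y$ itself, and every cube in Assumption 2 has mass at least $\ell^{-C}$. Theorem 1(b) applies.

**(b)** Under each topic, $y$ is Gaussian with covariance $\Sigma$, the Gram matrix of the vectors $\mu_t-\mu_0$. Under $\bar P$ its density is therefore $\exp(-v(y)+O(1+|y|))$, with $v(y)=\frac12y^T\Sigma^{-1}y$. Both assumptions hold in regime II with $\nu=2$. Since $\sqrt{\det\Sigma}=r!\,V$,

$$\int(\ell-v)_+^r\,dy=r!\,V\,(2\pi)^{r/2}\,\ell^{3r/2}\,\frac{r!}{\Gamma(1+3r/2)}.$$

Substitution in (18) gives (5). ∎

## Appendix E. Proof of Theorem 3

Let $\theta^i$ be the weights of bag $i$, and put $Y_i=nD(\hat p_i\|q_{\theta^i})$. Bounding KL divergence by $\chi^2$ divergence gives $\mathbb EY_i\le m$. The method of types [14, Sec. 11.2] gives $P\{Y_i>t\}\le(n+1)^{m+1}e^{-t}$, so $\mathbb EY_i^2=O(m^2\ell^2)$. Since $N\ge n$, Chebyshev's inequality yields

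$$\sum_iY_i\le(1+o_P(1))Nm.\tag{19}$$

### A. Upper bound

Apply Theorem 1(a) with $\epsilon=1/(2n\ell)$. This gives a basis $\psi$ of size at most $(1+o(1))W(\ell)$ and a measurable choice $\beta(\theta)$ with mean divergence at most $1/(n\ell)$. On the vocabulary, $\psi-\psi(0)=U^T\phi$ for a matrix $U$. Put $\lambda_i=U\beta(\theta^i)$.

The left side of the constraint in (6) equals $\sum_iY_i+X$, where

$$X=\sum_{i,j}\log\frac{q_{\theta^i}(x_{ij})}{p_{\lambda_i}(x_{ij})}$$

and $x_{ij}$ is the $j$th word of bag $i$. We have $\mathbb EX\le N/\ell$ and $\mathbb Ee^{-X}=1$. The nonnegative variable $X+e^{-X}-1$ thus has mean at most $N/\ell$, and so $X\le1+o_P(N)$. By (19) and $a>2$, our matrix is feasible with probability tending to one.

### B. Lower bound

Fix $\delta$ and take $\mathcal J$ as in Appendix C. The expected number of bags with $s\in J$ is $Ne^{-\alpha S+o(\ell)}\ge n^{\delta-o(1)}$. By Chebyshev's inequality and a union bound, with probability tending to one every $J$ receives at least half this number, and also $\sum_iY_i\le2Nm$.

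On this event, every feasible matrix satisfies

$$\sum_id_H^2(q_{\theta^i},p_{\lambda_i})\le2\sum_i\big(D(\hat p_i\|q_{\theta^i})+D(\hat p_i\|p_{\lambda_i})\big)\le\frac{(4+a)Nm}{n}=Ne^{-\ell+o(\ell)}.$$

The best-fitted bag in each $J$ therefore satisfies (17). A matrix of rank $k$ places all the $p_{\lambda_i}$ in one ME family with $k$ basis functions. Lemma 5 is deterministic and holds for every such basis. Hence $\hat k+2\ge(1-C\delta)W(\ell)$, and $\delta$ is arbitrary.

### C. Histogram words

The number of cells is polynomial in $\ell$. The likelihood ratio of a cell is a weighted average of the likelihood ratios of its points. In both examples $y(x)$ is affine, so passing to a bounded cell moves $y$ by $O(\ell^{-2r-3})=o(\zeta)$.

Apart from the outer cell, a cube $J$ therefore retains the mass that $\frac12J$ had before binning. For (4), the outer cell does not meet the cubes in Assumption 2. For Gaussian topics, its mass is negligible. This gives Assumption 2 in both cases. The same displacement bound and the negligible outer mass preserve Assumption 1 for Gaussian topics. ∎

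## References

[1] B. Behmardi, F. Briggs, X. Z. Fern, and R. Raich, "Confidence-constrained maximum entropy framework for learning from multi-instance data," arXiv:1603.01901, 2016.

[2] D. M. Blei, A. Y. Ng, and M. I. Jordan, "Latent Dirichlet allocation," *J. Mach. Learn. Res.*, vol. 3, pp. 993–1022, 2003.

[3] B. Behmardi and R. Raich, "On confidence-constrained rank recovery in topic models," *IEEE Trans. Signal Process.*, vol. 60, no. 10, pp. 5146–5162, 2012.

[4] J. Fan, Z. T. Ke, and Z. Shi, "Optimal demixing of nonparametric densities," arXiv:2603.27457, 2026.

[5] Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen, "Breaking the softmax bottleneck: A high-rank RNN language model," in *Proc. ICLR*, 2018.

[6] J. Rauh, "Optimally approximating exponential families," arXiv:1111.0483, 2011.

[7] A. R. Barron and C.-H. Sheu, "Approximation of density functions by sequences of exponential families," *Ann. Statist.*, vol. 19, pp. 1347–1369, 1991.

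[8] N. Zucchet, H. D. Lee, and S. Linderman, "Language models suffer from a curse of ambiguity," arXiv:2608.15448, 2026.

[9] M. Udell and A. Townsend, "Why are big data matrices approximately low rank?" *SIAM J. Math. Data Sci.*, vol. 1, pp. 144–160, 2019.

[10] M. Webb, "Low-rank approximation of analytic kernels," arXiv:2509.14017, 2025.

[11] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, pp. 1227–1248, 2017.

[12] H. Widom, "Asymptotic behavior of the eigenvalues of certain integral equations. II," *Arch. Rational Mech. Anal.*, vol. 17, pp. 215–229, 1964.

[13] H. J. Malik and B. Abraham, "Multivariate logistic distributions," *Ann. Statist.*, vol. 1, pp. 588–590, 1973.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
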